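# Worst-Case Guarantees for Pipelined DNN Inference: The Approximation Threshold Is Linear in Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-throughput partitioning problem (MTPP) asks for a split of a computation graph into $k$ pipeline stages that minimizes the work plus communication of the slowest stage. We show that on graphs of treewidth $w$, the best polynomial-time approximation ratio is $\Theta(w)$ unless P = NP. Our algorithm handles every $k$ and runs in almost-linear time for fixed $w$ and $\varepsilon$. It returns a partition and a lower bound that are within a factor $w+3+\varepsilon$ of each other. Any factor below $(w-2)/3$ is NP-hard. The dependence on $w$ comes entirely from broadcast tensors, which many ops read. If fan-out is bounded, the same algorithm achieves $2+\varepsilon$ for every $w$.

## 1 Introduction

A neural network that is too large or too slow for one accelerator is often served as a pipeline. Its computation graph is cut into $k$ stages, data moves only forward, and the slowest stage sets the throughput. A stage pays for its own ops. It also pays once for each tensor that it receives or sends, however many ops use that tensor.

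Archer, Fahrbach, Liu, and Prabhu [1] formalized this problem as MTPP and proved that it has no FPTAS unless P = NP. They designed mixed-integer programs (MIPs) whose lower bounds come close to heuristic solutions on production models.

### 1.1 When is a good certificate guaranteed?

The question behind [1] is when an engineer can stop looking for a better partition. An answer requires a partition and a nearby lower bound, both found quickly. The methods of [1] cannot promise this even on very simple graphs.

- The exact MIP solves an NP-hard problem.
- Slicing a badly chosen topological order can lose a factor $k$ on a graph with one edge [1, Appendix B].
- The smaller relaxations can lose a factor $k-1$ on a path. Take $k$ ops of unit work, and give the first tensor cost 0 and the others cost $k$. The optimum is $k-1$, while the `simple`, `bottleneck`, and `bottleneck-guess` bounds all equal 1.

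Model graphs do have structure to exploit. Residual connections, parallel heads, and experts are largely built by series and parallel composition, which gives treewidth at most 2. Each tensor that is read throughout the model, such as an attention mask, adds at most 1. We determine, up to a constant factor, what this structure allows an efficient algorithm to certify.

### 1.2 Our contributions and techniques

1. We prove that for every fixed $w\ge 6$, approximating MTPP on treewidth $w$ within a factor below $(w-2)/3$ is NP-hard (Section 3). The hard graphs are series-parallel apart from $w-2$ broadcast tensors. The proof amplifies a small gap between two ways of making progress: waiting, and paying for a faster step.

2. We give a $(w+3+\varepsilon)$-approximation that also outputs the lower bound proving its ratio (Section 4). To our knowledge, this is the first guarantee independent of $k$, even for series-parallel graphs. The main step turns an optimal partition into one where few blocks cross any separator, without adding blocks or creating cycles.

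3. We show that the loss beyond a factor $2+\varepsilon$ is controlled by the cost of the broadcast tensors in a single bag. With at most $r$ of them per bag, the ratio is $r+2+\varepsilon$ for every fixed treewidth. Even for $r=0$, no ratio below $4/3$ is possible unless P = NP.

## 2 Preliminaries

### 2.1 Computation graphs

A computation graph is a DAG $G=(V,E)$ with $n$ ops. Op $v$ takes time $\mathrm{work}(v)\ge0$ and produces one tensor, also called $v$, which its out-neighbors consume. Transferring this tensor takes time $s(v)\ge 0$. Given a threshold $\Delta\ge0$, a tensor is *broadcast* if it has more than $\Delta$ consumers.

A *tree decomposition* is a tree whose nodes carry sets of ops, called *bags*. The ends of every edge of $G$ share a bag, and the bags containing any one op form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* of $G$ is the least possible width.

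For fixed treewidth $w$, a decomposition of width $w$ with $O(n)$ nodes can be found in linear time [6]. By duplicating bags, we assume that it is rooted and that each node has at most two children. Its *broadcast cost* at scale $T$ is
$$\beta(T)=\max_{\text{bags }X}\ \sum_{\text{broadcast }u\in X}\min(s(u),T)\ \le\ (w+1)T .$$

### 2.2 Problem statement

A set $S\subseteq V$ *cuts* tensor $u$ if some edge $(u,v)$ has exactly one end in $S$. The cost of $S$ is
$$f(S)=\sum_{v\in S}\mathrm{work}(v)+\sum_{u\text{ cut by }S}s(u).$$

**Definition 2.1.** A partition of $V$ into blocks is *valid* if its blocks can be ordered so that no edge points backward. Its *bottleneck* is the largest cost of a block. MTPP asks for a valid partition into at most $k$ blocks with the least bottleneck, denoted OPT. The number $k$ is part of the input.

This is the objective of the exact MIP in [1, Section 3], which omits memory overflow. Remark 4.5 returns to that term. Running times count arithmetic operations.

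## 3 Hardness of approximation

The proofs for this section are in Appendix A.

**Theorem 3.1.** *For every fixed $w\ge6$, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}\ge(w-2)/3$ on graphs of treewidth at most $w$. This holds even if only $w-2$ tensors have nonzero cost.*

The theorem also limits lower bounds computed offline. Unless NP = coNP, no system of short, efficiently checkable lower-bound certificates achieves a factor below $(w-2)/3$ on all such graphs.

A smaller gap remains when there is no communication at all.

**Proposition 3.2.** *It is NP-hard to distinguish $\mathrm{OPT}\le3$ from $\mathrm{OPT}\ge4$ when $G$ is a disjoint union of paths and $s\equiv0$.*

### 3.1 Programs and timings

In our hard instances, many parallel branches must agree on the order in which they read a few tensors. We first study this conflict over a large alphabet.

A *program* is a two-terminal series-parallel DAG with labeled arcs. A *cover* is a string that contains the label sequence of every source–sink path as a subsequence.

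A *timing* assigns real times to the nodes, strictly increasing along arcs. Each arc then occupies an interval, and its *saving* is 1 minus the length of that interval. A set of arcs is *admissible* if any two with the same label have intervals with disjoint interiors.

For an interval $I$, let $\mathrm{save}(I)$ be the largest total saving of an admissible set of arcs lying within $I$. This function is superadditive over intervals with disjoint interiors. It measures the price of running faster than one arc per time unit, when simultaneous arcs with equal labels share the price.

**Definition 3.3.** A program is *$(\lambda,N)$-hard* if every timing that lies within an interval $I$ satisfies $|I|+\mathrm{save}(I)/\lambda\ge N$.

**Theorem 3.4.** *For all $\lambda\ge2$ and $\theta>0$, given a program and a number $N\ge1$, it is NP-hard to distinguish the case that the program has a cover of length at most $(1+\theta)N$ from the case that it is $(\lambda,N)$-hard.*

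### 3.2 Creating and amplifying a gap

We start with branches that can share resources if each one picks the right delay.

**Lemma 3.5.** *For every $\delta>0$ and integer $W\ge2$, there are an integer $R$ and a polynomial-time reduction with the following properties. It maps a SAT formula to a set $\Omega$ with $|\Omega|\ge W^2$ and a list of branches. Each branch is a sequence $(Q_i)_{i\in\mathbb Z_R}$ of nonempty subsets of $\Omega$, called its groups.*

- *If the formula is satisfiable, there are sets $F_t\subseteq\Omega$ of size $|\Omega|/W$, for $t\in\mathbb Z_R$, such that every branch has a shift $c$ with $Q_i\subseteq F_{c+i}$ for all $i$.*
- *Otherwise, for every $F\subseteq\Omega$ with $|F|\le\delta|\Omega|$, at most a $5\delta$ fraction of the branches have a group contained in $F$.*

Next we represent each element of $\Omega$ by a common path with a few private arcs inserted. When many such paths run together, the insertions separate the earliest copy of a shared arc from the latest copy. Most savings must then be paid for twice.

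**Lemma 3.6.** *Fix a rational $\sigma\in(0,1)$ and let $\gamma=\sigma^2/64$. A polynomial-time reduction maps a SAT formula to a program and a number $N\ge 1$. If the formula is satisfiable, the program has a cover of length at most $e^{4\sigma\gamma}N$. Otherwise, the program is $(1+\gamma,N)$-hard.*

For small $\sigma$, the gain $\gamma$ far exceeds the slack $4\sigma\gamma$, so taking powers is useful. The *product* $\Gamma\circ\Gamma'$ replaces each arc of $\Gamma$ labeled $a$ by a copy of $\Gamma'$ in which each label $a'$ becomes $(a,a')$.

**Lemma 3.7.** *If $\Gamma$ and $\Gamma'$ have covers of lengths $\ell$ and $\ell'$, then $\Gamma\circ\Gamma'$ has a cover of length $\ell\ell'$. If they are $(\lambda,N)$-hard and $(\lambda',N')$-hard, then $\Gamma\circ\Gamma'$ is $(\lambda\lambda',NN')$-hard.*

### 3.3 Reducing to $r$ tensors

Finally, we spell each label as a word over $r=w-2$ tensors. A sequence $S_1,S_2,\dots$ of subsets of $[r]$ is *sparse* if every $|S_t|<r/3$. It *admits* a word $y\in[r]^\ell$ if there are $t_1\le\dots\le t_\ell$ with $y_i\in S_{t_i}$ for all $i$.

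**Lemma 3.8.** *Fix $r\ge4$ and let $\Lambda=32r^3$. For any alphabet $\Sigma$, one can compute in time $\mathrm{poly}(|\Sigma|)$ a positive multiple $\ell$ of $\Lambda$ and a code $\mathrm{enc}:\Sigma\to[r]^\ell$ such that:*

1. *every sparse sequence of length $(1+\frac1{2r})\ell$ admits $\mathrm{enc}(a)$ for fewer than $\Lambda$ labels $a$;*
2. *no sparse sequence of length at most $\ell/\Lambda$ admits a codeword.*

A pipeline whose stages each read fewer than $r/3$ tensors can therefore speed up only a bounded number of labels at a time. For a hard program, that is not enough.

## 4 Algorithm

The proofs for this section are in Appendix B.

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$ and $\Delta\ge0$. Given $G$, $k$, and a tree decomposition of width $w$, a deterministic algorithm returns a number $\mathrm{LB}\le\mathrm{OPT}$ and a valid partition into at most $k$ blocks with bottleneck at most*
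$$(1+\varepsilon)\bigl(2\,\mathrm{LB}+\beta(\mathrm{LB})\bigr).$$
*Its running time is $g(w,\Delta,\varepsilon)\cdot n^{1+o(1)}$ for a computable function $g$.*

Rescaling $\varepsilon$ and applying the results of Section 3 gives the following.

**Corollary 4.2.** *Assume P ≠ NP. On graphs of treewidth at most $w$, the infimum of the polynomial-time approximation ratios for MTPP lies in $[(w-2)/3,\ w+3]$. If fan-out is also bounded by a constant $\Delta\ge1$, it lies in $[4/3,\ 2]$ for every $w\ge1$.*

### 4.1 Reducing to a search over local partitions

A small separator can have almost all $k$ blocks present on both of its sides. A direct dynamic program would have to remember the order and load of all of them. Splitting blocks into connected components does not solve this problem, because every component would pay again for the broadcast tensors that it reads.

The *home* of an op is the highest tree node whose bag contains it. A block *crosses* a tree edge if it has ops with homes on both sides of that edge. A partition is *$q$-local* if at most $q$ blocks cross each tree edge.

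**Lemma 4.3.** *Let $T\ge\mathrm{OPT}$ with $T>0$, and let $q=106(w+1)(\Delta+1)/\varepsilon$. Some valid $q$-local partition has at most $k$ blocks and bottleneck at most $(2+\varepsilon)T+\beta(T)$.*

The proof cuts the tree into regions of bounded load. Inside each region, it merges the fragments of consecutive optimal blocks. The few blocks that touch the region's boundary keep their positions, which preserves acyclicity. The only new charges are for broadcast tensors entering through the top of the region.

### 4.2 Searching over local partitions

**Lemma 4.4.** *Given $U>0$ and $q$, an algorithm running in time $g(w,q,\varepsilon)\cdot n^{1+o(1)}$ does one of the following. It either finds a valid partition into at most $k$ blocks with bottleneck at most $(1+\varepsilon)U$, or correctly reports that no valid $q$-local partition into at most $k$ blocks has bottleneck at most $U$.*

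We may assume that $k\le n$. We may also assume that the total work is positive, since otherwise a single block has cost 0.

**Algorithm 1** (partition with a certified lower bound).

1. Set $T$ and $\mathrm{LB}$ to $\frac1k\sum_v\mathrm{work}(v)$.
2. Run Lemma 4.4 with $U=(2+\varepsilon)T+\beta(T)$ and with $q$ as in Lemma 4.3.
3. If it finds a partition, return that partition and $\mathrm{LB}$.
4. Otherwise set $\mathrm{LB}\leftarrow T$ and $T\leftarrow(1+\varepsilon)T$, and go to step 2.

**Remark 4.5 (memory).** Suppose that a block also pays $(\mathrm{size}(S)-\mathrm{mem})^+/B$ to stream parameters, as in [1] with a reserved activation buffer. Let $T$ be at least the optimum of this objective. Add $\kappa\cdot\mathrm{size}(v)$ to the work of each op, where $\kappa=T/(\mathrm{mem}+BT)$.

The optimal blocks now have $f$-cost at most $2T$, so a $\rho$-approximation returns blocks of $f$-cost at most $2\rho T$. Each satisfies $\mathrm{size}(S)\le2\rho\cdot\mathrm{mem}+B\kappa\cdot\mathrm{size}(S)$. With $2\rho$ times as much fast memory, each block therefore runs in time at most $2\rho T$, including streaming.

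## 5 Related work

**Pipeline partitioning.** PipeDream [15] optimizes over a fixed linear order. Tarnawski et al. [19] give an exact dynamic program over the downward-closed sets of the DAG, of which there can be exponentially many even for disjoint paths. GraphPipe [11] uses series-parallel decompositions to search for training pipelines. Earlier inapproximability results for acyclic and hypergraph partitioning [14, 16, 17] concern total cut size under a hard balance constraint, which is a different objective.

**Bounded treewidth.** The closest algorithmic result that we know is due to Bodlaender, Schuurman, and Woeginger [7]. They give an approximation scheme on bounded treewidth for the operator graphs of Hasan and Motwani [10]. That model has no acyclicity constraint and charges each edge separately. Section 3 shows that their guarantee cannot extend to MTPP.

Our algorithm uses three known tools: greedy filling from assembly line balancing [20], closure under lowest common ancestors (see [8]), and Lampis's geometric rounding over shallow decompositions [13].

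**Supersequences.** Our hard instances are related to shortest common supersequence and to loading time scheduling. Jiang and Li [12] and Bhatia, Khuller, and Naor [4] amplify hardness for these problems by substitution, and our product is of the same kind. Definition 3.3 lets us use it while keeping covers close to the length of a single path, which a bound linear in $w$ requires. Lemma 3.5 uses a long-code construction in the style of [3]. Lemma 3.8 is a random-coding argument of the kind used for list decoding from insertions [9].

## Conclusion

On graphs of bounded treewidth, a partition and a lower bound within a constant factor can be found in almost-linear time for any number of stages. The best such factor is linear in the treewidth, and broadcast tensors are the cause.

Our algorithm has large hidden constants, and we have not implemented it. Two constants remain open: the coefficient of $w$, between $1/3$ and $1$, and the threshold for bounded fan-out, between $4/3$ and $2$.

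## A Missing analysis for Section 3

### A.1 Proof of Lemma 3.5

We use the standard hardness of Label Cover [2, 18]. For every $\zeta>0$, there is a constant $K$ such that SAT reduces in polynomial time to the following gap problem. An instance is a biregular bipartite graph with a map $\pi_{uv}:[K]\to[K]$ on each edge from a left vertex $u$ to a right vertex $v$. A labeling $h$ satisfies this edge if $\pi_{uv}(h(u))=h(v)$. For a satisfiable formula, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\zeta$ fraction.

Take $\zeta=\delta/(128W)$, $C=2KW^K$, and an integer $R\ge\max(2,64K^2C^4/\delta)$. A *coordinate* is an element of $\mathbb Z_R\times[K]$, and its first entry is its *row*. Let $\Omega$ consist of all pairs $(v,x)$, where $v$ is a right vertex and $x$ maps coordinates to $\{0,\dots,W-1\}$. For each left vertex $u$ and each $c\in\mathbb Z_R^K$, create a branch with groups
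$$Q_i=\{(v,x): v\text{ is adjacent to }u,\ \ x(c_j+i,\pi_{uv}(j))=0\text{ for all }j\in[K]\}.$$

**Completeness.** Given a labeling $h$ that satisfies every edge, let $F_t=\{(v,x):x(t,h(v))=0\}$. Branch $(u,c)$ uses the shift $c_{h(u)}$.

**Soundness.** Fix $F$ with $|F|\le\delta|\Omega|$. Let $B_v=\{x:(v,x)\notin F\}$, and call $v$ *good* if $\Pr_x[B_v]\ge1/2$. At most a $2\delta$ fraction of the right vertices are not good. By biregularity, for all but a $4\delta$ fraction of the left vertices, at least half of the neighbors are good.

Fix a good $v$. Call a coordinate $a$ *heavy* if $\Pr[B_v\mid x(a)=0]\le1/4$. The centered and normalized indicators of the events $x(a)=0$ are orthonormal. For heavy $a$, the squared inner product of this function with $\mathbf 1_{B_v}$ is at least $1/(16W)$. By Bessel's inequality, there are at most $16W$ heavy coordinates. Let $\mathrm{List}(v)$ be the set of their second entries. For vertices that are not good, let the list be empty.

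Call a set $S$ of at most $K$ coordinates *forbidden* if no $x\in B_v$ vanishes on $S$. We claim that some set $H_v$ of at most $2C^2$ coordinates has the following property:

$(*)$ Every forbidden $S$ meets $H_v$, and so does $S\setminus\{a\}$ for every non-heavy $a$.

Forbidden sets are nonempty. If $m$ of them are pairwise disjoint, then $1/4\le\Pr[B_v]\le(1-W^{-K})^m$, so $m\le2W^K$. The union $H$ of a maximal disjoint family thus has size at most $C$ and meets every forbidden set.

For each non-heavy $a\in H$, repeat this argument conditioned on $x(a)=0$. This gives at most $C$ coordinates that meet $S\setminus\{a\}$ for every forbidden $S$ containing $a$. Adding all these coordinates to $H$ gives $H_v$ and proves $(*)$.

Call $u$ *decodable* if some $j$ has $\pi_{uv}(j)\in\mathrm{List}(v)$ for at least a quarter of the neighbors $v$. Give each decodable $u$ such a label, and label the right vertices at random from their lists. The soundness of Label Cover shows that at most a $64W\zeta=\delta/2$ fraction of the left vertices are decodable.

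Now fix a non-decodable $u$ with at least half of its neighbors good. Say that $c$ *collides* on an ordered pair $(v,v')$ of good neighbors if, for some $j\ne j'$, the difference $c_j-c_{j'}$ equals a row of $H_v$ minus a row of $H_{v'}$. For a fixed pair and random $c$, this has probability at most $4K^2C^4/R$.

Suppose that branch $(u,c)$ has $Q_i\subseteq F$. Then
$$S_v=\{(c_j+i,\pi_{uv}(j)):j\in[K]\}$$
is forbidden for every good neighbor $v$. For each such $v$, choose $j$ with $(c_j+i,\pi_{uv}(j))\in H_v$. At least a quarter of the neighbors $v'$ are good and have $\pi_{uv'}(j)\notin\mathrm{List}(v')$. For each of them, $(*)$ gives $j'\ne j$ with $(c_{j'}+i,\pi_{uv'}(j'))\in H_{v'}$.

Thus $c$ collides on at least $1/8$ of all ordered pairs of neighbors. By Markov's inequality, at most a $32K^2C^4/R\le\delta/2$ fraction of the vectors $c$ do so. The total fraction of branches with a group in $F$ is at most $4\delta+\delta/2+\delta/2$. ∎

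### A.2 Proof of Lemma 3.6

Set $\eta=\sigma/16$, so that $\gamma=\sigma\eta/4$. Apply Lemma 3.5 with $\delta=\sigma^2/1000$ and $W\ge192/(\sigma^2\gamma\delta)$. Let $L=\lceil R/(\sigma\gamma)\rceil$, and choose a prime $b$ with
$$\frac{2|\Omega|}{W\sigma\gamma}\le b\le\frac{4|\Omega|}{W\sigma\gamma}.$$
Since $|\Omega|\ge W^2$, we have $b^2\ge|\Omega|$. Identify $\Omega$ with a subset of $\mathbb F_b^2$.

Let $M=b^3$, and identify the *positions* $p=1,\dots,M$ with the affine functions $\mathbb F_b^2\to\mathbb F_b$. Element $\omega$ *owns* $p$ if $p(\omega)=0$. For a random position, these events have probability $1/b$ and are pairwise independent.

The *track* of $\omega$ is a path with labels $x_1,\dots,x_M$, modified as follows. Immediately before $x_p$, for each position $p$ that $\omega$ owns, insert two arcs with private labels $y_{p,\omega}$ and $y'_{p,\omega}$.

Represent a group by the parallel composition of its elements' tracks. Represent a branch by the series composition of its groups $Q_1,\dots,Q_L$, with indices taken modulo $R$. The program is the parallel composition of all branches. Set $N=(1-\sigma\gamma)LM$.

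**Completeness.** Insert into $x_1\cdots x_M$ the private labels of all elements of $F_t$, each pair at its position. The resulting string contains the track of every element of $F_t$. Its length is $M+2|F_t|M/b\le(1+\sigma\gamma)M$. Concatenating these strings for $t=1,\dots,L+R$ gives a cover. Its length is at most $(1+\sigma\gamma)^2LM\le e^{4\sigma\gamma}N$.

**Soundness.** Fix a timing within $[0,D]$. We first bound the number of tracks that can share a short, cheap interval.

**Claim.** *Suppose that $|I|\le(1-\sigma/2+\eta)M$ and $|I|+\mathrm{save}(I)\le(1+2\eta)M$. If every element of $F\subseteq\Omega$ has a copy of its track lying within $I$, then $|F|\le\delta|\Omega|$.*

*Proof.* Assume that $F$ is nonempty, and fix one such copy for each element. Call $p$ *delayed* if, for some owner of $p$ in $F$, the two private arcs at $p$ take total time at least 1. Let $Z$ be the number of positions that are not delayed.

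Among the fixed copies, let $e_p$ be the earliest end of an arc labeled $x_p$, and let $l_p$ be the latest start of such an arc. Put $e_0=\min I$ and $l_{M+1}=\max I$.

The arc attaining $e_p$ starts no earlier than $e_{p-1}$, so it saves at least $\alpha_p=1-(e_p-e_{p-1})$. The arc attaining $l_p$ ends no later than $l_{p+1}$, so it saves at least $\alpha'_p=1-(l_{p+1}-l_p)$. Both $\sum_p\alpha_p$ and $\sum_p\alpha'_p$ are at least $M-|I|$.

Select the late arc at every position. If $p$ is delayed and $\alpha_p>0$, then $e_p<e_{p-1}+1\le l_p$, so we can also select the early arc and remain admissible. Since $\alpha_p\le1$,
$$\mathrm{save}(I)\ge2(M-|I|)-Z.$$
The hypotheses now give $Z\ge(\sigma/2-3\eta)M\ge\sigma M/4$.

Let $\mu=|F|/b$. The number of owners in $F$ of a random position has mean $\mu$ and variance at most $\mu$. By Chebyshev's inequality, at most $4M/\mu$ positions have fewer than $\mu/2$ owners.

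Every other position that is not delayed supplies at least $\mu/2$ private arcs, each saving more than $1/2$. All these arcs have distinct labels, and $\mathrm{save}(I)\le2M$. So there are at most $8M/\mu$ such positions.

Hence $\sigma M/4\le Z\le12M/\mu$, which gives $|F|\le48b/\sigma\le\delta|\Omega|$. ∎

Next we show that
$$D\le(1-\sigma)LM\quad\Longrightarrow\quad D+\mathrm{save}([0,D])\ge(1+\gamma)LM. \tag{1}$$
Suppose that (1) fails. Let $\Phi(t)=t+\mathrm{save}([0,t])$. By superadditivity, $\Phi$ increases by at least $|I|+\mathrm{save}(I)$ across any interval $I$.

A branch has $L$ consecutive *windows*, the intervals between the terminals of its groups. Each window contains a track, so $\Phi$ increases by at least $M$ across it. Call a window *efficient* if its length is at most $(1-\sigma/2)M$ and $\Phi$ increases by at most $(1+\eta)M$ across it.

In each branch, at least $\sigma L/2$ windows meet the first condition. At most $\gamma L/\eta=\sigma L/4$ violate the second. So every branch has at least $\sigma L/4$ efficient windows.

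Assign an efficient window starting at time $t$ to class $\lfloor\Phi(t)/(\eta M)\rfloor$. There are at most $2L/\eta$ classes, and the windows of one branch lie in distinct classes.

Within a class, the values of $\Phi$ at the starting times differ by less than $\eta M$, and therefore so do the starting times. The smallest interval containing all windows of the class thus satisfies the hypotheses of the claim. The union of their groups has size at most $\delta|\Omega|$. By Lemma 3.5, at most a $5\delta$ fraction of the branches appear in the class.

Averaging over branches gives $\sigma L/4\le10\delta L/\eta=0.16\,\sigma L$. This contradiction proves (1).

The arcs of one source–sink path are admissible, so $D+\mathrm{save}([0,D])\ge LM$ always holds. Use this bound when $D>(1-\sigma)LM$, and use (1) otherwise. In both cases,
$$D+\frac{\mathrm{save}([0,D])}{1+\gamma}=\frac{\gamma D+D+\mathrm{save}([0,D])}{1+\gamma}\ge(1-\sigma\gamma)LM=N.\qquad∎$$

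### A.3 Proofs of Lemma 3.7 and Theorem 3.4

*Proof of Lemma 3.7.* To obtain a cover, replace each letter $a$ of the cover of $\Gamma$ by the cover of $\Gamma'$ with its labels paired with $a$.

For hardness, take a timing of the product within $[0,D]$. Restrict it to the nodes of $\Gamma$ and divide all times by $N'$. Since $\Gamma$ is hard, some admissible set $A$ of its arcs satisfies
$$\sum_{e\in A}(1-d_e/N')\ge\lambda(N-D/N'),$$
where $d_e$ is the unscaled duration of $e$.

The copy of $\Gamma'$ on $e$ has an admissible set that saves at least $\lambda'(N'-d_e)$. The union of these sets over $e\in A$ is admissible, because copies that share labels have intervals with disjoint interiors. Thus $\mathrm{save}([0,D])\ge\lambda\lambda'(NN'-D)$. ∎

*Proof of Theorem 3.4.* Choose $\sigma$ so that $\exp(4\sigma(2\ln\lambda+1))\le1+\theta$. Take the $t$-fold product of the program from Lemma 3.6, with $t=\lceil2\ln\lambda/\gamma\rceil$. It has polynomial size because $t$ is constant.

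In the satisfiable case, it has a cover of length at most $e^{4\sigma\gamma t}N^t\le(1+\theta)N^t$. Otherwise it is $((1+\gamma)^t,N^t)$-hard, and $(1+\gamma)^t\ge\lambda$. ∎

### A.4 Proof of Lemma 3.8

Let $\ell$ be the least positive multiple of $\Lambda$ for which $p:=e^{-\ell/(16r^2)}$ is at most $1/|\Sigma|$.

Fix a sparse sequence of length at most $(1+\frac1{2r})\ell$, and extend it by empty sets. Embed a uniformly random word greedily, starting at the first set. Let $X_i$ be the number of sets by which the embedding advances for letter $i$, capped at 2. Once the embedding fails, put $X_i=2$.

Each set has at most $(r-1)/3$ letters. Conditioned on the earlier letters,
$$\Pr[X_i=0]\le\frac{r-1}{3r}\qquad\text{and}\qquad\Pr[X_i\le1]\le\frac{2(r-1)}{3r}.$$
So the conditional mean of $X_i$ is at least $1+1/r$. An admitted word has $\sum_iX_i\le(1+\frac1{2r})\ell$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-\ell/(8r^2)}=p^2$.

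Choose the codewords independently and uniformly. A violation of property 1 consists of a sequence and $\Lambda$ labels. The expected number of these is at most
$$2^{2r\ell}(|\Sigma|p^2)^\Lambda\le(2/e)^{2r\ell}<1/2.$$
For property 2, it suffices to consider sequences of length exactly $\ell/\Lambda$. The expected number of violations is at most $2^{r\ell/\Lambda}|\Sigma|p^2\le\sqrt p<1/2$.

For fixed $r$, there are only $\mathrm{poly}(|\Sigma|)$ words, sequences, and possible violations. The method of conditional expectations therefore finds a code with no violation in polynomial time. ∎

### A.5 Proof of Theorem 3.1

Let $r=w-2$. Apply Theorem 3.4 with $\theta=1/(16r)$ and $\lambda=200r^2\Lambda^2$ to obtain $(\Gamma,N)$. Apply Lemma 3.8 to the labels of $\Gamma$. Build $G$ as follows.

- Create producers $u_1,\dots,u_r$ with $s(u_j)=1$.
- Create an op for each node of $\Gamma$. Subdivide each arc labeled $a$ by $\ell$ ops, and let the $i$th of them also consume $u_j$, where $j=\mathrm{enc}(a)_i$. Call all of these *program ops*.
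- Add a path $g_1\to\dots\to g_{2r}$, an edge from $g_{2r}$ to the source of $\Gamma$, and edges $u_j\to g_j$. Give $g_{r+1},\dots,g_{2r}$ unit work.

All other work and tensor costs are zero. Deleting the producers leaves a series-parallel graph, so the treewidth is at most $r+2$. Set
$$k=2r+\ell\lfloor(1+\theta)N\rfloor\le(1+2\theta)N\ell .$$

**Completeness.** Use the blocks $\{u_j,g_j\}$ for $j\le r$, followed by $\{g_j\}$ for $r<j\le2r$. Let $Y$ be the encoding of a cover of length at most $(1+\theta)N$.

For a program op $v$, let $\mathrm{pos}(v)$ be the length of the shortest prefix of $Y$ that contains, as subsequences, the letter sequences of all paths from the source of $\Gamma$ to $v$. Put $v$ in block $2r+\mathrm{pos}(v)$.

Positions do not decrease along edges. A program op $v$ consuming $u_j$ has $Y_{\mathrm{pos}(v)}=j$, so each block after the first $2r$ reads at most one tensor of nonzero cost. Every block costs at most 1.

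**Soundness.** Suppose that a valid partition into blocks $1,\dots,k$ has bottleneck below $r/3$. A block containing both a producer and a program op would contain all $r$ ops of unit work, which is impossible. So block $t$ pays for each tensor in $S_t$, the set of producers consumed by its program ops. The sequence $(S_t)$ is therefore sparse.

Let $m=(1+\frac1{4r})\ell$, and give a node of $\Gamma$ in block $i$ the time $i/m$. If an arc runs from block $i$ to block $i'$, then $S_i,\dots,S_{i'}$ admits its codeword. Property 2 gives $i'-i\ge\ell/\Lambda$, so we have defined a timing. It lies within an interval $I$ with
$$|I|\le k/m\le\Bigl(1-\frac1{9r}\Bigr)N.$$

Only arcs with $i'-i<m$ have positive saving. Classify them by $\lfloor4ri/\ell\rfloor$, which gives at most $9rN$ classes. Each class lies within $(1+\frac1{2r})\ell$ consecutive blocks, so it uses fewer than $\Lambda$ labels by property 1.

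An admissible set contains at most $2\Lambda$ arcs per label and class, since each arc has $i'-i\ge\ell/\Lambda$. Hence $\mathrm{save}(I)\le18r\Lambda^2N$, and $|I|+\mathrm{save}(I)/\lambda<N$. So $\Gamma$ is not $(\lambda,N)$-hard. ∎

### A.6 Proof of Proposition 3.2

We adapt a standard reduction for scheduling chains (see [5]). The 3-Partition problem is strongly NP-hard. Its input is integers $x_1,\dots,x_{3m}\in(B/4,B/2)$ with sum $mB$, and it asks whether they split into $m$ sets of sum $B$. Scale so that $B$ and all $x_i$ are multiples of 4.

Light ops have work 1 and heavy ops have work 2. Item $i$ is a path of $x_i$ heavy ops followed by $x_i$ light ops. A master path has $m$ periods, each consisting of $B$ light ops followed by $B$ heavy ops. Let $k=2mB$.

Given a 3-partition, process one triple per period. Pair its heavy ops with the period's light ops, and then its light ops with the period's heavy ops. The bottleneck is 3.

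Conversely, a bottleneck below 4 forces every block to contain exactly one op of each kind. In any prefix of the blocks, each item has at least as many heavy ops as light ops. Call the difference its *excess*.

Consider the shortest prefix containing the first $j$ periods. The total excess is at most 1. If $I_j$ is the set of items whose heavy ops all lie in this prefix, then the prefix contains $\sum_{i\in I_j}x_i$ heavy item ops, or one more.

At the block containing the last light op of period $j$, the total excess is at least $B-1$. So at least $B-2$ heavy item ops are added between the prefixes for $j-1$ and $j$. The items in $I_j\setminus I_{j-1}$ therefore sum to at least $B-3$, and hence to at least $B$. The total is $mB$, so each of these $m$ disjoint sets sums to exactly $B$. ∎

## B Missing algorithms and analysis for Section 4

For a tree edge $e$, let $A_e$ be the intersection of the bags at its ends. Adjacent ops share a bag, so the home of one is an ancestor of, or equal to, the home of the other. This gives the following fact.

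$(\dagger)$ If two adjacent ops have different homes, the op with the higher home belongs to $A_e$ for every tree edge $e$ between the two homes.

### B.1 Proof of Lemma 4.3

Scale so that $T=1$. Let $P_1,\dots,P_k$ be an optimal partition in a valid order, allowing empty blocks. An op in $P_i$ has *index* $i$. Put $a=(w+1)(\Delta+1)$ and $H=98a/\varepsilon$. If $k\le H$, this partition is already $q$-local, so assume that $k>H$.

**Regions.** Distribute $f(P_i)$ over the tree. For each $v\in P_i$, charge $\mathrm{work}(v)$ to the home of $v$. For each tensor $u$ cut by $P_i$, charge $s(u)$ to the home of $u$. Each index contributes at most 1, so the total charge is at most $k$.

Repeatedly mark a lowest node whose remaining subtree has charge above $H$, and discard that subtree. This marks at most $k/H$ nodes. Also mark the lowest common ancestors of all pairs of marked nodes, which at most doubles their number.

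In the original tree, delete every edge incident to a marked node. Call the resulting components *regions*. There are at most $6k/H+1\le7k/H$ regions. Each is a single marked node or has charge at most $H$.

Each region is incident to at most three deleted edges. For a marked node, this follows from the degree bound. An unmarked region has at most one deleted edge above it. It has at most one below it, since otherwise it would contain the lowest common ancestor of two marked nodes.

**Pinned indices.** Let $A_e^+$ consist of $A_e$ and all consumers of its non-broadcast tensors, so that $|A_e^+|\le a$. Index $i$ is *pinned* at a region if $P_i$ meets $A_e^+$ for some deleted edge $e$ incident to that region. At most $3a$ indices are pinned at each region. Fact $(\dagger)$ implies the following.

$(\ddagger)$ If two adjacent ops have homes in different regions, the index of the op with the higher home is pinned at both regions.

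**New blocks.** For each region, scan $1,\dots,k$ and divide the indices into intervals, called *runs*. A pinned index is a run by itself. Other indices are appended to the current run until its charge in the region reaches $1+\varepsilon$, at which point the run ends and is called *full*. A run also ends just before a pinned index, and at $k$. Every run has charge below $2+\varepsilon$.

The *piece* of a run consists of the ops whose home is in the region and whose index is in the run. Merge two pieces whenever they are joined by an edge whose ends have the same index. By $(\ddagger)$, both pieces then come from pinned runs with that index. The resulting nonempty sets are the new blocks. No edge inside any $P_i$ joins two different new blocks.

**Number of blocks.** There are at most $k/(1+\varepsilon)$ full runs overall. Each region has at most $6a+1\le7a$ other runs. So the number of blocks is at most
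$$\frac{k}{1+\varepsilon}+\frac{49ak}{H}=\frac{k}{1+\varepsilon}+\frac{\varepsilon k}{2}\le k .$$

**Validity.** Define the *rank* of a piece to be the first index of its run. Merged pieces have equal ranks, so blocks have ranks too. Consider an edge $(u,v)$ between different blocks. The indices $i$ and $j$ of its ends satisfy $i<j$, and the block of $u$ has rank at most $i$.

We claim that the run of $v$ does not contain $i$. If both homes are in the same region, this holds because the pieces differ. Otherwise $(\ddagger)$ shows that $i$ or $j$ is pinned at the region of $v$, so no run there contains both.

The block of $v$ therefore has rank greater than $i$. Sorting the blocks by rank gives a valid order.

**Cost.** A block made of pinned pieces with index $i$ is a union of connected components of $G[P_i]$. Every tensor that it cuts is also cut by $P_i$, so its cost is at most 1.

Any other block $S$ is the piece of a single unpinned run. Suppose that $S$ cuts tensor $u$ through an edge $(u,v)$, and let $i$ be the index of the end in $S$. The other end is outside $P_i$. So $P_i$ also cuts $u$, and $s(u)\le1$. There are two cases.

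- If the home of $u$ is in the region, then $s(u)$ is part of the run's charge.
- Otherwise $v\in S$, and its index is not pinned. By $(\ddagger)$, op $u$ has the higher home. By $(\dagger)$, it lies in $A_e$ for the unique deleted edge $e$ above the region. The tensor is broadcast, since otherwise $v\in A_e^+$ would pin $i$.

The run's charge also includes all work in $S$. The tensors in the second case lie in one bag and cost at most $\beta(1)$ in total. Hence $f(S)\le2+\varepsilon+\beta(1)$.

**Locality.** A block crossing a tree edge $e$ contains either a piece that crosses $e$, or two adjacent ops with homes on opposite sides of $e$.

A piece crossing $e$ belongs to a region containing $e$. That region is not a single node, so it has at most $H+7a$ runs. A block of the second kind meets $A_e$ by $(\dagger)$, so there are at most $a$ of those. The total is at most $H+8a\le q$. ∎

### B.2 Proof of Lemma 4.4

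**A shallow hierarchy.** A *cluster* is a connected set of tree nodes. Its *boundary edges* are the tree edges leaving it. Starting from the whole tree, split clusters recursively by removing one edge.

- If there are at most three boundary edges, leave at most $3/4$ of the nodes on each side.
- If there are four, separate two of them from the other two.

Both splits exist because the tree has maximum degree 3. The resulting hierarchy has depth $d=O(\log n)$ and $J=O(n)$ clusters, each with at most four boundary edges.

Assign each edge of $G$ to one bag containing both of its ends. For a cluster $C$, let $V_C$ be the union of its bags and $E_C$ the set of edges assigned to them. Let $\partial C$ be the union of $A_e$ over its boundary edges. The ops of $V_C\setminus\partial C$ are *internal*. They occur in no bag outside $C$, so all their incident edges lie in $E_C$.

**States.** A *partial solution* is an ordered partition of $V_C$ in which no edge of $E_C$ points backward. At most $4(q+w+1)$ of its blocks are designated *open*, including all that meet $\partial C$. The others are *closed* and will not change again.

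Tensor $u$ is *flagged* for a block if some edge $(u,v)\in E_C$ has exactly one end in the block. The block's *settled cost* is the work of its internal ops plus the costs of its flagged internal tensors. For a closed block, $f$ equals the settled cost plus the costs of the flagged tensors in $\partial C$.

Number the open blocks in order. A *state* records:

- their number, and the block containing each op of $\partial C$;
- which tensors of $\partial C$ are flagged for each open block;
- an upper estimate of each open block's settled cost.

Estimates have the form $\frac{\varepsilon U}{3J}(1+\eta)^j$ for integers $j\ge0$, and are at most $(1+\varepsilon)U$. Here $\eta=\Theta(\varepsilon/(d+1))$ is chosen so that $(1+\eta)^{d+1}\le1+\varepsilon/3$. For each state reached, we keep a partial solution with the fewest closed blocks, represented by pointers.

**Transitions.** For a cluster with one node, enumerate the ordered partitions of its bag that respect $E_C$. Compute their flags and settled costs directly.

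For a cluster $C$ with children $C_1$ and $C_2$, take one state from each. Enumerate all ways to identify some open blocks of the first with distinct open blocks of the second, and to order the resulting blocks. Require that both orders are preserved and that every op of $V_{C_1}\cap V_{C_2}$ ends up in one block. These ops lie in $\partial C_1\cap\partial C_2$, so the states suffice for this test.

For identified blocks, add the estimates and take the union of the flags. For each op that has just become internal, add its work to its block, and add its tensor cost to each open block for which it is flagged.

In both cases, finish by trying every choice of blocks to close. A block may close only if it avoids $\partial C$ and its estimate, plus the costs of its flagged tensors in $\partial C$, is at most $(1+\varepsilon)U$. Round the remaining estimates up. Discard the result if it exceeds the limits on a state.

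At the root, accept if the state with no open blocks is reached with at most $k$ closed blocks.

**Correctness.** Every combination is realized by a partial solution. The chosen order on the open blocks agrees with both children's orders, so each child's closed blocks can be inserted in their old relative positions. Every edge of $E_C$ belongs to one child and hence does not point backward. Estimates never fall below settled costs, so every closed block has $f\le(1+\varepsilon)U$. An accepted solution therefore has the required properties.

Conversely, let $P$ be a valid $q$-local partition into at most $k$ blocks with bottleneck at most $U$. Restrict it to each $V_C$. Declare a restricted block open if the original block meets $\partial C$ or has an op outside $V_C$. An open block that avoids $\partial C$ crosses a boundary edge of $C$. So at most $4(w+1)+4q$ blocks are open.

These restrictions are linked by the enumerated transitions. Each rounding either multiplies an estimate by at most $1+\eta$ or adds at most $\varepsilon U/(3J)$. A given block is rounded at most once per cluster. Thus all estimates and closing tests along these transitions have values at most
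$$(1+\eta)^{d+1}(U+\varepsilon U/3)\le(1+\varepsilon)U.$$
By induction, each of the resulting states is reached with no more closed blocks than in the restriction of $P$. The algorithm therefore accepts.

**Running time.** An estimate has $O(\varepsilon^{-1}\log n\log(n/\varepsilon))$ possible values. Each cluster thus takes time $(\log n)^{O(q+w)}$ times a function of $w$, $q$, and $\varepsilon$. The inequality $(\log n)^c\le2^{c^2}\,2^{(\log\log n)^2}$ gives the stated bound. ∎

### B.3 Proof of Theorem 4.1

The initial value of LB in Algorithm 1 is at most OPT, because some block receives at least a $1/k$ fraction of the work. By Lemmas 4.3 and 4.4, step 2 finds a partition whenever $T\ge\mathrm{OPT}$. Every failure therefore proves that $T<\mathrm{OPT}$, so $\mathrm{LB}\le\mathrm{OPT}$ throughout.

The total work is an upper bound on OPT, so there are $O(1+\varepsilon^{-1}\log k)$ iterations. At termination, $T\le(1+\varepsilon)\mathrm{LB}$, and hence $\beta(T)\le(1+\varepsilon)\beta(\mathrm{LB})$. The returned bottleneck is at most
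$$(1+\varepsilon)\bigl((2+\varepsilon)T+\beta(T)\bigr)\le(1+\varepsilon)^3\bigl(2\,\mathrm{LB}+\beta(\mathrm{LB})\bigr).$$
Running the algorithm with $\varepsilon/7$ in place of $\varepsilon$ completes the proof. ∎
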